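\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,algorithm,booktabs}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
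\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Optimal Convergence Rates of Projection-Based Algorithms for Nonlinear Inverse Problems with Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many projections onto the range of a generative model are needed to estimate a unit-norm signal from $n$ nonlinear measurements. The model is $L$-Lipschitz on a $k$-dimensional ball of radius $r$, and we write $H=k\log(Lr)$. An algorithm may use unlimited computation and $T$ rounds of projections, with exponentially many projections in each round. We first show that, for every sensing matrix and every link function, the worst-case error is at least $\frac12(cH/n)^{T/2}$. Thus the linear convergence of projected gradient descent (PGD) is optimal among all such algorithms. We then show that, for Gaussian sensing vectors and an arbitrary known link, the best possible error follows the scalar recursion $\rho_{t+1}^2\asymp H/(nJ(\rho_t))$, where $J$ is a smoothed Fisher information of the link. In high ambient dimension no algorithm beats this recursion, and a PGD algorithm with one projection per round attains it from $O(T)$ times as many measurements. For Lipschitz links and for $1$-bit measurements, the factor $T$ is not needed. In the $1$-bit case the optimal error is of order $(H/n)^{1-2^{-T}}$, so $\log_2\log(n/H)\pm O(1)$ rounds are necessary and sufficient to reach the rate $H/n$.
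\end{abstract}

\section{Introduction}\label{sec:intro}

A generative model can replace sparsity as the structural assumption in compressed sensing~\cite{bora}. The resulting theory extends to the single index model (SIM)~\cite{planvershynin,liuscarlett}
\begin{equation}\label{eq:sim}
 y_i=f_i(\ba_i^T\bx^*),\qquad i=1,\ldots,n.
\end{equation}
Here the signal $\bx^*\in\bbR^p$ lies in the range $\calK$ of the generative model, and the $f_i$ are independent copies of a possibly random link function $f$, independent of the sensing vectors $\ba_i$.

The set $\calK$ is not convex. The standard way to obtain guarantees for a general Lipschitz model is to access it through one primitive, the Euclidean projection $\calP_\calK$. Liu and Han~\cite{liuhan} analyze projected gradient descent (PGD) in this way, for unknown and for known links, and obtain linear convergence from an arbitrary starting point. The projection is the expensive step. In their experiments, each of the $30$ iterations approximates it by $100$ or $200$ optimization steps through the network.

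Linear convergence is a property of one algorithm, and a better use of the same primitive might be much faster. Momentum, Newton-type steps, line searches and parallel projections are all natural candidates. When the noise level is a constant, a single projection is already enough~\cite{oneshot}. Statistical lower bounds do not address the question, because they let the estimator search all of $\calK$.

We ask for the smallest error that {\em any} algorithm can guarantee from $n$ measurements and $T$ rounds of projections. The answer is given by a one-dimensional recursion, in which the link enters through a single function.

\subsection{Related Work}

We discuss (i) guarantees for projection-based algorithms, and (ii) lower bounds.

{\bf Guarantees for projection-based algorithms:} PGD with a generative prior was analyzed for linear measurements in~\cite{shah} and for nonlinear measurements in~\cite{liuhan}. For general constraint sets, Oymak, Recht and Soltanolkotabi~\cite{ors} show that the contraction factor of PGD is of order $\sqrt{n_0/n}$, where $n_0$ measures the complexity of the set. See~\cite{os} for unknown links and~\cite{soltanolkotabi} for the ReLU link. These time--data tradeoffs describe particular iterations. For $1$-bit measurements of sparse vectors, Matsumoto and Mazumdar~\cite{matsumoto} bound the error of normalized binary iterative hard thresholding after $t$ steps by $O(\epsilon^{1-2^{-t}})$, where $\epsilon$ is the final accuracy. Chen and Yuan~\cite{chenyuan} treat other quantizers and priors. Recent work on PGD for nonlinear observations gives uniform~\cite{abdalla} and instance-optimal~\cite{chenmaleki} guarantees. To our knowledge, it was not known whether any of these convergence profiles is optimal among algorithms that use projections.

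{\bf Lower bounds:} The works~\cite{liulower,kamath} show that order $k\log L$ measurements are necessary with a Lipschitz generative prior. Like them, we build a generative model around a prescribed family of signals. Closest in spirit to our results is the theorem of Celentano, Montanari and Wu~\cite{cmw} (see also~\cite{mw}): no first-order method beats the state evolution of Bayesian approximate message passing (AMP) in a given number of iterations. There the prior is known and multiplications by the sensing matrix are counted. Here computation with the data is free and access to the prior is counted. Our function $J$ is, up to normalization, the output-channel function in the state evolution of generalized AMP~\cite{rangan,barbier}, and our algorithm uses a version of its output step. The idea of hiding a chain of random directions, so that each round reveals only one, goes back to Nemirovski's work on parallel convex optimization~\cite{nemirovski}; see also~\cite{bubeck}. Our problem differs in that the measurements depend on all the hidden directions from the start. The amount that they reveal determines the rate.

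\subsection{Contributions}

Let $H=k\log(Lr)$, where the generative model is $L$-Lipschitz on a $k$-dimensional ball of radius $r$.
\begin{itemize}
 \item For every sensing matrix and every link, we prove that $T$ rounds of projections leave a worst-case error of at least $\frac12(cH/n)^{T/2}$ (Theorem~\ref{thm:universal}). This holds with $e^{\Omega(H)}$ projections per round, and with $p$ only a constant multiple of $n$. PGD matches the bound with one projection per round, up to the value of $c$.
 \item For Gaussian sensing vectors and every link, we prove a lower bound given by the recursion $\rho_{t+1}^2=cH/(nJ(\rho_t))$ (Theorem~\ref{thm:lower}). We also give a PGD algorithm that follows this recursion (Theorem~\ref{thm:upper}). No monotonicity, continuity or moment condition is imposed on the link. For every accuracy $\epsilon$ and every $T$, this determines the required number of measurements within a factor $O(\min\{T,\log(1/\epsilon)\})$ (Corollary~\ref{cor:general}).
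 \item For Lipschitz links and for $1$-bit measurements, we determine the tradeoff up to constants for all $T$ (Corollaries~\ref{cor:lip} and~\ref{cor:power}). Table~\ref{tab:rates} summarizes these cases.
\end{itemize}

\begin{remark}
 Our lower bounds concern algorithms that treat the generative model as a black box, which is the setting of the guarantees in~\cite{shah,liuhan,oneshot}. The hard models are Lipschitz maps, and we do not claim that they are small neural networks. Theorem~\ref{thm:lower} needs a larger ambient dimension than Theorem~\ref{thm:universal}, namely $p\ge CTn^2(\log p)/H$.
\end{remark}

\subsection{Notation}

Vectors and matrices are set in boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $\bA\in\bbR^{n\times p}$ has rows $\ba_i^T$. We write $B_2^k(r)$ for the Euclidean ball of radius $r$ in $\bbR^k$, and $\calS^{p-1}$ for the unit sphere in $\bbR^p$. The Kullback--Leibler divergence is $D(\cdot\|\cdot)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. In a hypothesis, $C$ is sufficiently large and $c$ is sufficiently small. We write $a\asymp b$ if $ca\le b\le Ca$.

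\section{Preliminaries}

Throughout, we assume $Lr\ge p$, which is the usual regime for neural networks~\cite{bora}, and we set
\begin{equation}
 H:=k\log(Lr),\qquad \delta:=\frac{1}{Lr}.
\end{equation}
We take the range of the generative model to lie on the unit sphere, since a general link does not identify the norm of the signal. On the sphere, $\calP_\calK(\bv)$ maximizes $\ip{\bv}{\bx}$ over $\bx\in\calK$.

\begin{definition}
 An {\em instance} consists of an $L$-Lipschitz map $G:B_2^k(r)\to\calS^{p-1}$ with range $\calK$, a signal $\bx^*\in\calK$, and a measurable nearest-point map $\calP_\calK$. A {\em $(T,Q)$-algorithm} is given $\bA$, $\by$, the law of $f$, and the parameters $k,L,r$. In each of $T\ge1$ rounds it submits at most $Q$ vectors in $\bbR^p$ and receives their projections. It then outputs $\hat\bx\in\bbR^p$. The queries and the output may be arbitrary randomized functions of everything seen so far.
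\end{definition}

The next definition measures how much an observation says about the error of an estimate whose angle to the signal has sine $\rho$.

\begin{definition}\label{def:J}
 For $\rho\in(0,1]$, let $S,Z$ be independent $\calN(0,1)$ variables, independent of $f$. Let $U=\sqrt{1-\rho^2}\,S+\rho Z$ and $Y=f(U)$. Define
 \begin{equation}
  \psi_\rho(y,s):=\bbE[Z\mid Y=y,S=s],\qquad \Lambda(\rho):=\bbE[\psi_\rho(Y,S)^2],\qquad J(\rho):=\frac{\Lambda(\rho)}{\rho^2}.
 \end{equation}
\end{definition}

Thus $J(\rho)$ is the average Fisher information of the link after its input is smoothed by $\calN(0,\rho^2)$ noise. Always $\Lambda\le1$, with equality for a deterministic invertible link.

\begin{lemma}\label{lem:mono}
 The function $J$ is non-increasing on $(0,1]$.
\end{lemma}
\begin{proof}
 Let $\rho<\rho'$ and $\lambda=\sqrt{(1-\rho'^2)/(1-\rho^2)}$. Put $S'=\lambda S+\sqrt{1-\lambda^2}\,\xi$, with $\xi\sim\calN(0,1)$ independent of the rest. Then $U=\sqrt{1-\rho'^2}\,S'+\rho'Z'$, where $Z'\sim\calN(0,1)$ is independent of $S'$. Since $\bbE[ZS']=0$ and $\bbE[ZZ']=\rho/\rho'$, we have $\bbE[Z\mid S',Z']=(\rho/\rho')Z'$. Hence
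 \[
  (\rho/\rho')\,\psi_{\rho'}(Y,S')=\bbE[Z\mid Y,S']=\bbE[\psi_\rho(Y,S)\mid Y,S'].
 \]
 Jensen's inequality gives $J(\rho')\le J(\rho)$.
\end{proof}

\section{Lower Bounds for Projection-Based Algorithms}\label{sec:lower}

This section gives two lower bounds. The first uses only the following assumptions:
\begin{itemize}
 \item The matrix $\bA$ is deterministic or random, with a law that does not depend on the instance.
 \item The vector $\by$ is a fixed, possibly randomized, function of $(\bA,\bA\bx^*)$.
 \item The parameters satisfy
 \begin{equation}\label{eq:cond1}
  p\ge C(n+H+T),\qquad H\ge C\log(pQ).
 \end{equation}
\end{itemize}

\begin{theorem}\label{thm:universal}
 There is an absolute constant $c_0>0$ with the following property. Under the assumptions above, for every $(T,Q)$-algorithm there is an instance on which, with probability at least $0.9$,
 \begin{equation}
  \|\hat\bx-\bx^*\|>\frac12\min\Big\{1,\frac{c_0H}{n}\Big\}^{T/2}.
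 \end{equation}
\end{theorem}

The bound applies even to noiseless linear measurements. It therefore rules out worst-case superlinear convergence, however the sensing matrix is designed. The second bound takes the link into account.

\begin{theorem}\label{thm:lower}
 Let $\bA$ have i.i.d.~$\calN(0,1)$ entries, and let $\by$ follow~\eqref{eq:sim} with an arbitrary link. Assume~\eqref{eq:cond1} and
 \begin{equation}\label{eq:cond2}
  pH\ge CTn^2\log p,\qquad H\ge C\log p\cdot\log(pQ).
 \end{equation}
 Define $\rho_0=1$ and
 \begin{equation}\label{eq:rec}
  \rho_{t+1}=\min\left\{1,\sqrt{\frac{c_0H}{nJ(\rho_t)}}\right\}.
 \end{equation}
 Then, for every $(T,Q)$-algorithm there is an instance on which $\|\hat\bx-\bx^*\|>\rho_T/2$ with probability at least $0.9$.
\end{theorem}

By Lemma~\ref{lem:mono}, the sequence $\rho_t$ is non-increasing. Both theorems are proved in Appendix~\ref{app:lower}, by the same construction. The signal lies inside a nested sequence of random point clouds, of radii $\rho_0>\rho_1>\cdots$ and with $e^{\Theta(H)}$ points each. Suppose that the algorithm knows the center of cloud $t$. Against a unit query in the unexplored directions, the best point of cloud $t+1$ gains about $\rho_{t+1}\sqrt{H/p}$ over its center, purely by chance. The data let the algorithm favor the signal over that center by only about $\rho_{t+1}^2\sqrt{nJ(\rho_t)/p}$. Recursion~\eqref{eq:rec} keeps the second quantity below the first. Hence a round of projections uncovers at most one new cloud.

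\begin{remark}\label{rem:access}
 Both theorems remain true if a query may also (i) evaluate $G$ and its derivatives at a latent point, or (ii) request a sample from the posterior proportional to $\pi(d\bx)\exp(-\|\bx-\bv\|^2/(2s^2))$, for any $\bv$ and $s>0$. In (ii), $\pi$ is a distribution on $\calK$ that is part of the instance and satisfies $\pi(\{\bx^*\})\ge e^{-(T+1)H}$. This is an idealized stochastic denoiser. The proof is at the end of Appendix~\ref{app:lower}.
\end{remark}

\section{PGD with Optimal Convergence}\label{sec:upper}

We now show that recursion~\eqref{eq:rec} can be attained. The assumptions of this section are:
\begin{itemize}
 \item The matrix $\bA$ has i.i.d.~$\calN(0,1)$ entries, and $\by$ follows~\eqref{eq:sim}.
 \item The law of $f$ is known, and is otherwise arbitrary.
 \item The instance is arbitrary, and is fixed before $\bA$ is drawn.
\end{itemize}

Fix target accuracies $1=\epsilon_0>\epsilon_1>\cdots>\epsilon_T\ge\delta$. Round $t$ uses its own batch $I_t$ of
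\begin{equation}\label{eq:batch}
 n_t=\left\lceil\frac{C_0H}{\epsilon_t^2J(\epsilon_{t-1})}\right\rceil
\end{equation}
measurements, where $C_0$ is a large absolute constant. Write $\bx=\bx^{(t-1)}$ and $\epsilon=\epsilon_{t-1}$, and draw independent $\xi_i\sim\calN(0,1)$ for $i\in I_t$. For $j=0,\ldots,n$, set
\begin{align}
 \lambda_j&=\sqrt{\frac{1-\epsilon^2}{1-j\epsilon^2/(4n)}},\qquad s_j=\sqrt{1-\lambda_j^2},\qquad
 \psi_{ij}=\psi_\epsilon\big(y_i,\lambda_j\ba_i^T\bx+s_j\xi_i\big),\label{eq:grid}\\
 \bv_j&=\Big(\sum_{i\in I_t}\psi_{ij}^2\Big)^{-1/2}\sum_{i\in I_t}\psi_{ij}\Big(\ba_i-\frac{\lambda_j}{s_j}\xi_i\,\bx\Big).\label{eq:vj}
\end{align}
An index $j$ for which all $\psi_{ij}$ vanish is discarded, and if no index remains we keep $\bx$. The update is
\begin{equation}\label{eq:update}
 \bx^{(t)}=\calP_\calK(\bv_{\hat\jmath}),\qquad \hat\jmath\in\arg\max_j\ip{\bv_j}{\bx}.
\end{equation}

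\begin{algorithm}[t]
\caption{PGD with a smoothed score (\texttt{PGD-Score})}
\label{algo:score}
{\bf Input}: $\bA$, $\by$, the law of $f$, accuracies $\epsilon_1,\ldots,\epsilon_T$, any unit vector $\bx^{(0)}$\\
{\bf Procedure}: Form disjoint batches of sizes~\eqref{eq:batch}; apply~\eqref{eq:grid}--\eqref{eq:update} for $t=1,\ldots,T$; output $\bx^{(T)}$
\end{algorithm}

The vector $\bv_j$ combines the current iterate with the gradient of a smoothed log-likelihood. Since $\calP_\calK$ ignores positive scaling, \eqref{eq:update} is a PGD step whose step size is chosen from the data. The multiple of $\bx$ plays the role of the derivative term in generalized AMP~\cite{rangan}. We obtain it without derivatives by adding and subtracting the same Gaussian noise, as in data fission~\cite{fission}. The index $j$ is a guess of the current error, and it is selected before projecting. In total, Algorithm~\ref{algo:score} uses $T$ projections, $O(np+n^2)$ arithmetic operations and $O(n^2)$ evaluations of the scalar functions $\psi_\epsilon$.

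\begin{theorem}\label{thm:upper}
 Suppose that $H\ge C\log^2n$ and
 \begin{equation}\label{eq:budget}
  n\ge 2C_0H\sum_{t=1}^T\frac{1}{\epsilon_t^2J(\epsilon_{t-1})}.
 \end{equation}
 Then, with probability $1-O(1/n)$, Algorithm~\ref{algo:score} satisfies $\|\bx^{(t)}-\bx^*\|\le\epsilon_t/2$ for all $1\le t\le T$.
\end{theorem}

With equal batches, \eqref{eq:batch} is recursion~\eqref{eq:rec} with a constant multiple of $n/T$ in place of $n$. This gives the following optimality statement. Both results are proved in Appendix~\ref{app:upper}.

\begin{corollary}\label{cor:general}
 Assume the hypotheses of Theorem~\ref{thm:lower}, and let $\epsilon\in[\delta,1/2)$. Suppose that some $(T,Q)$-algorithm using $n$ measurements has error at most $\epsilon$ with probability at least $1/2$ on every instance. Then Algorithm~\ref{algo:score} has the same guarantee using at most $T$ projections in total and $O(n\min\{T,\log(1/\epsilon)\})$ measurements.
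\end{corollary}

The extra factor comes from splitting the sample. For Lipschitz links, one can instead reuse all measurements in the classical iteration~\cite{kakade}
\begin{equation}\label{eq:glm}
 \bx^{(t+1)}=\calP_\calK\Big(\bx^{(t)}-\frac{1}{\mu n}\bA^T\big(f(\bA\bx^{(t)})-\by\big)\Big),\qquad \mu:=\bbE_{g\sim\calN(0,1)}[f(g)g].
\end{equation}
For the identity link, this is the first algorithm of~\cite{liuhan} with unit step size. The next bound follows from the standard argument of~\cite{ors,soltanolkotabi,liuhan}; a proof is included in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:lip}
 Let $y_i=f(\ba_i^T\bx^*)+\eta_i$, where $f$ is deterministic and $u$-Lipschitz with $\mu>0$, and the $\eta_i\sim\calN(0,\sigma^2)$ are independent of each other and of $\bA$. Suppose that $n\le p$ and $\theta:=(u/\mu)\sqrt{H/n}\le c$. Then, for any fixed unit vector $\bx^{(0)}$, with probability $1-O(e^{-H})$ the iterates~\eqref{eq:glm} satisfy, for all $t$,
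 \begin{equation}
  \|\bx^{(t)}-\bx^*\|\le2(C\theta)^t+C\Big(\frac\sigma\mu\sqrt{\frac Hn}+\delta\Big).
 \end{equation}
\end{proposition}

\section{Examples}\label{sec:examples}

We now evaluate the bounds for specific links, with Gaussian sensing vectors. Let $\calE_{T,Q}$ be the infimum of those $\epsilon$ for which some $(T,Q)$-algorithm has error at most $\epsilon$ with probability at least $1/2$ on every instance. We assume~\eqref{eq:cond1}, \eqref{eq:cond2} and $n\ge CH$. In this section, constants may depend on the link, but not on $T$, $Q$ or $\sigma$. The proofs are in Appendix~\ref{app:examples}.

\begin{corollary}\label{cor:lip}
 For the model of Proposition~\ref{prop:lip} with $\sigma\in[0,1]$,
 \begin{equation}
  c\Big[\Big(\frac{cH}{n}\Big)^{T/2}+\sigma\sqrt{\frac Hn}\Big]\le\calE_{T,Q}\le\calE_{T,1}\le C\Big[\Big(\frac{CH}{n}\Big)^{T/2}+\sigma\sqrt{\frac Hn}+\delta\Big].
 \end{equation}
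\end{corollary}

This covers the monotone links of~\cite{liuhan}, as well as the ReLU and clipping. For an accuracy $\epsilon\ge C(\sigma\sqrt{H/n}+\delta)$, the optimal number of rounds is, up to rounding,
\begin{equation}
 \frac{2\log(1/\epsilon)\pm O(1)}{\log(n/H)\pm O(1)}.
\end{equation}
This conclusion uses only Theorem~\ref{thm:universal} and Proposition~\ref{prop:lip}, so it does not require~\eqref{eq:cond2}.

\begin{corollary}\label{cor:power}
 If $J(\rho)\asymp\rho^{-\beta}$ on $(0,1]$ for some $\beta\in[0,2)$, then
 \begin{equation}
  c\Big(\frac Hn\Big)^{\frac{1-(\beta/2)^T}{2-\beta}}\le\calE_{T,Q}\le\calE_{T,1}\le C\Big(\frac Hn\Big)^{\frac{1-(\beta/2)^T}{2-\beta}}+\delta.
 \end{equation}
 For $f=\mathrm{sign}$ we have $\beta=1$, and $\calE_{T,Q}\asymp(H/n)^{1-2^{-T}}$.
\end{corollary}

Thus $1$-bit recovery to accuracy $\epsilon$ takes order $H\epsilon^{-2}$ measurements with one round, $H\epsilon^{-4/3}$ with two, and $H\epsilon^{-8/7}$ with three. The exponent $1-2^{-T}$ is the one obtained in~\cite{matsumoto} for a particular algorithm and sparse signals. For black-box generative priors, no algorithm can improve it.

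\begin{table}[t]
\centering
\caption{Optimal error after $T$ rounds, up to constants and an additive $O(\delta)$.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Link & Error after $T$ rounds & Measurements for accuracy $\epsilon$\\
\midrule
Lipschitz, noiseless & $(\Theta(H/n))^{T/2}$ & $H\epsilon^{-2/T}$\\
Lipschitz, noise level $\sigma$ & $(\Theta(H/n))^{T/2}+\sigma\sqrt{H/n}$ & $H(\epsilon^{-2/T}+\sigma^2\epsilon^{-2})$\\
$1$-bit & $(H/n)^{1-2^{-T}}$ & $H\epsilon^{-2^T/(2^T-1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For black-box generative priors, the tradeoff between measurements, projections and accuracy is governed by the recursion $\rho_{t+1}^2\asymp H/(nJ(\rho_t))$. PGD with a suitable score follows this recursion, and exponentially many parallel projections do not improve its order. We have not determined the sharp constant in the recursion. It also remains open whether the factor $\min\{T,\log(1/\epsilon)\}$ can be removed for every link, and whether Theorem~\ref{thm:lower} holds when $p$ is nearly linear in $n$.

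\appendices

\section{Proofs of Theorems~\ref{thm:universal} and~\ref{thm:lower} (Lower Bounds)}\label{app:lower}

\subsection{Auxiliary Results for Theorems~\ref{thm:universal} and~\ref{thm:lower}}

Call a subspace of $\bbR^p$ {\em large} if its dimension is at least $p/2+1$. A $1$-Lipschitz function on $\calS^{d-1}$ exceeds its mean by $a$ with probability at most $e^{-(d-1)a^2/2}$~\cite{ledoux}. This gives the first lemma.

\begin{lemma}\label{lem:sphere}
 Let $\bq$ be a rotation-invariant random vector in a large subspace, with $\|\bq\|\le1$, and let $s>0$.
 \begin{enumerate}
  \item[(i)] For a fixed $\bv$ with $\|\bv\|\le1$, we have $\bbP(|\ip{\bv}{\bq}|>2\sqrt{s/p})\le2e^{-s}$.
  \item[(ii)] For a fixed orthogonal projector $\Pi$ of rank at most $n$, we have $\bbP(\|\Pi\bq\|>\sqrt{2n/p}+2\sqrt{s/p})\le e^{-s}$.
 \end{enumerate}
\end{lemma}

Part (i) of the next lemma is a form of the classical inradius bound for random polytopes~\cite{gluskin}.

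\begin{lemma}\label{lem:cloud}
 Let $p\ge3$ and $3\log p\le b\le p/2$. Let $\calW$ consist of $N=\lceil e^{8b}\rceil$ independent uniform unit vectors in a large subspace $E$.
 \begin{enumerate}
  \item[(i)] With probability at least $1-e^{-p}$, every $\bv\in E$ satisfies $\max_{\bw\in\calW}\ip{\bv}{\bw}\ge\frac12\sqrt{b/p}\,\|\bv\|$.
  \item[(ii)] For a fixed $\bv$ with $\|\bv\|\le1$, with probability at least $1-e^{-b}$ we have $\max_{\bw\in\calW}\ip{\bv}{\bw}\le7\sqrt{b/p}$.
 \end{enumerate}
\end{lemma}
\begin{proof}
 Fix a unit vector $\bv\in E$. Write $\bw=\bg/\|\bg\|$ with $\bg$ standard Gaussian in $E$, and put $g_1=\ip{\bv}{\bg}$. The events $g_1\ge2\sqrt b$ and $\|\bg\|^2-g_1^2\le2p$ are independent. Their probabilities are at least $(2\pi)^{-1/2}e^{-9b/2}$ and $1/2$, and together they imply $\ip{\bv}{\bw}\ge\sqrt{b/p}$. So this inequality has probability at least $e^{-7b}$, and it fails for all $\bw\in\calW$ with probability at most $\exp(-e^b)\le e^{-p^3}$. A union bound over a $\frac{1}{2\sqrt p}$-net of the unit sphere of $E$, of size at most $(5\sqrt p)^p$, proves (i). Part (ii) follows from Lemma~\ref{lem:sphere}(i) with $s=10b$ and a union bound.
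\end{proof}

\begin{lemma}\label{lem:change}
 For probability laws $\bbP,\bbP_0$, an event $B$ and $s>0$, we have $s\,\bbP(B)\le D(\bbP\|\bbP_0)+e^s\,\bbP_0(B)$.
\end{lemma}
\begin{proof}
 Apply the Donsker--Varadhan inequality to $s\mathbf{1}_B$, and use $\log(1+x)\le x$.
\end{proof}

\begin{lemma}\label{lem:info}
 Let $\bB\in\bbR^{n\times d}$ have i.i.d.~$\calN(0,1)$ entries, with $d\ge n+2$. Let $\bz$ be uniform on $\calS^{d-1}$ and independent of $\bB$. Then the mutual information between $\bB$ and $\bZ=\bB\bz$ is at most $\frac{n(n+1)}{2(d-1)}$.
\end{lemma}
\begin{proof}
 The conditional law of $\bZ$ given $\bB$ depends only on $\bB\bB^T$. Moreover, $\bB\bB^T=\bZ\bZ^T+\bW$, where $\bW$ is a Wishart matrix with $d-1$ degrees of freedom that is independent of $\bZ$. The mutual information therefore equals $\mathrm{Ent}(d)-\mathrm{Ent}(d-1)$. Here $\mathrm{Ent}(\nu)$ is the differential entropy of the Wishart density
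 \[
  \exp\Big(\tfrac{\nu-n-1}{2}\log\det\bW-\tfrac12\mathrm{tr}\,\bW-F(\nu)\Big),\qquad
  F(\nu)=\tfrac{\nu n}{2}\log2+\sum_{i=1}^n\log\Gamma\big(\tfrac{\nu+1-i}{2}\big)+\mathrm{const}.
 \]
 Since $F'(\nu)=\frac12\bbE\log\det\bW$, we have $\mathrm{Ent}(\nu)=F(\nu)-(\nu-n-1)F'(\nu)+\nu n/2$. The inequality $(\log\Gamma)''(x)\ge1/x$ gives $F''(\nu)\ge n/(2\nu)$. Hence, for $\nu\ge n+1$,
 \[
  \mathrm{Ent}'(\nu)=\frac n2-(\nu-n-1)F''(\nu)\le\frac{n(n+1)}{2\nu}.
 \]
 Integrating over $[d-1,d]$ finishes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:universal} and~\ref{thm:lower}}

Put $b=H/40$ and $h=2^{-21}b$, and define $c_0$ by $h=c_0H$. For Theorem~\ref{thm:universal}, we set $\Lambda\equiv1$ and $J(\rho)=\rho^{-2}$ throughout the proof. Then~\eqref{eq:rec} gives $\rho_t=\min\{1,h/n\}^{t/2}$, so both theorems assert that the error exceeds $\rho_T/2$. By averaging, it is enough to prove this for a random instance. By~\eqref{eq:cond1}, every subspace to which we apply Lemma~\ref{lem:sphere} or~\ref{lem:cloud} is large.

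Let $m$ be the smallest $t\in\{0,\ldots,T-1\}$ with $\rho_{t+1}>\rho_t/64$, and let $m=T$ if there is none. Then $\rho_m\ge\rho_T$, and
\begin{align}
 &\rho_{t+1}\le\rho_t/64\quad\text{and}\quad(\rho_{t+1}/\rho_t)^2\,n\Lambda(\rho_t)=h&&\text{for }t<m,\label{eq:before}\\
 &n\Lambda(\rho_m)\le4096\,h&&\text{if }m<T.\label{eq:stall}
\end{align}

{\bf Step 1: The random instance.} Fix a unit vector $\be_0$, and let $\be_1,\ldots,\be_{m+1}$ be a uniformly random orthonormal frame orthogonal to $\be_0$. Let $E_t$ be the orthogonal complement of $\be_0,\ldots,\be_t$, and let $\Pi_t$ be the projector onto $E_t$. Put $\gamma_j=(\rho_{j-1}^2-\rho_j^2)^{1/2}$ for $j\le m$, and $\gamma_{m+1}=\rho_m$. Define
\begin{equation}
 \bc_t=\sum_{j=1}^t\gamma_j\be_j,\qquad\bx^*=\bc_{m+1},\qquad\bz_t=\frac{\bx^*-\bc_t}{\rho_t}\quad(0\le t\le m).
\end{equation}
Then $\|\bc_t\|^2=1-\rho_t^2$ for $t\le m$, and $\|\bx^*\|=1$. Given $\be_1,\ldots,\be_t$, the vector $\bz_t$ is uniform on the unit sphere of $E_t$.

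Given the frame, draw independent sets $\calW_t\subset E_t$, for $0\le t\le m$, as in Lemma~\ref{lem:cloud}. The {\em leaves of level $t$} are the unit vectors $\bc_t+\rho_t\bw$ with $\bw\in\calW_t$. The signal $\bx^*$ is the only leaf of level $m+1$. There are at most $(T+1)N+1\le e^{H/4}$ leaves. Let
\begin{equation}
 \calK=\{\cos\phi\cdot\be_0+\sin\phi\cdot\bx\,:\,\bx\text{ is a leaf},\ 0\le\phi\le\pi/2\}.
\end{equation}

This set is the range of an admissible $G$. Indeed, a maximal $(4/L)$-separated subset of $B_2^k(r/2)$ has at least $(Lr/8)^k\ge e^{H/2}$ points. The closed balls of radius $\pi/(2L)$ around these points are disjoint and lie in $B_2^k(r)$. Assign the leaves to distinct balls uniformly at random. On the ball assigned to $\bx$, let $G=\cos\phi\cdot\be_0+\sin\phi\cdot\bx$, where $\phi$ is $L$ times the distance to the boundary of the ball. Elsewhere let $G=\be_0$. This map is $L$-Lipschitz and has range $\calK$.

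To define $\calP_\calK(\bv)$, list the leaves by increasing level and take the first one that maximizes $\ip{\bv}{\bx}$. Then take the best point of its arc, with the smallest $\phi$ in case of a tie. Since $\sin\phi\ge0$, this is a nearest point of $\calK$.

{\bf Step 2: A truncated run.} Run the algorithm with the same data and the same random seed, but answer the queries of round $t$ using only the leaves of level at most $\min\{t,m\}$. Call these leaves {\em visible} in that round, and the others {\em hidden}. Let $\calF_t$ be generated by the seed, $\bA$, $\by$, $\be_1,\ldots,\be_t$ and $\calW_0,\ldots,\calW_t$.

For $t<m$, the queries of round $t+1$ are $\calF_t$-measurable; we call them the vectors of {\em stage $t$}. All later queries and the output are $\calF_m$-measurable; we call them the vectors of stage $m$. There are at most $QT+1$ vectors in total. Steps 3 and 4 concern this truncated run.

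{\bf Step 3: What the data reveal.} We claim that for each $t\le m$, except with probability $\frac{1}{100(T+1)}$, every vector $\bv$ of stage $t$ satisfies
\begin{equation}\label{eq:corr}
 |\ip{\bv}{\bz_t}|\le8\sqrt{\frac{n\Lambda(\rho_t)+h}{p}}\;\|\Pi_t\bv\|.
\end{equation}
In proving this, we may assume that $\bv$ is a unit vector in $E_t$.

{\em The setting of Theorem~\ref{thm:universal}.} Let $\Pi$ be the projector onto the span of $\Pi_t\ba_1,\ldots,\Pi_t\ba_n$. The observations depend on $\bz_t$ only through $\Pi\bz_t$. So, given $\calF_t$ and $\Pi\bz_t$, the vector $\bz_t-\Pi\bz_t$ is rotation-invariant in $E_t\cap\ker\Pi$. By Lemma~\ref{lem:sphere}, $|\ip{\bv}{\bz_t}|\le\sqrt{2n/p}+4\sqrt{h/p}$ except with probability $3e^{-h}$. A union bound and~\eqref{eq:cond1} prove the claim.

{\em The setting of Theorem~\ref{thm:lower}.} Identify $E_t$ with $\bbR^d$, $d=p-1-t$, using an orthonormal basis determined by $\be_1,\ldots,\be_t$. Let $\bB$ be the restriction of $\bA$ to $E_t$, and let $\bZ=\bB\bz_t$. Let $\bS=\bA\bc_t/\|\bc_t\|$, or $\bS=\bA\be_0$ if $t=0$. Let $\Xi$ collect the seed, $\be_1,\ldots,\be_t$, $\calW_0,\ldots,\calW_t$, and the restriction of $\bA$ to $E_t^\perp$. Then $\Xi$ determines $\bS$ and is independent of $(\bB,\bz_t)$. The vector $\bv$ is a function of $(\Xi,\bB,\by)$, and
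\begin{equation}\label{eq:ySZ}
 y_i=f_i\Big(\sqrt{1-\rho_t^2}\,S_i+\rho_tZ_i\Big),
\end{equation}
where $\bS$ and $\bZ$ are independent standard Gaussian vectors.

Let $\bB^+$ be the pseudoinverse of $\bB$. Given $(\Xi,\bB,\bZ,\by)$, the vector $\bz_t-\bB^+\bZ$ is rotation-invariant in $\ker\bB$. Also, $\|\bB^+\|\le2/\sqrt p$ except with probability $2e^{-cp}$~\cite[Corollary~5.35]{vershynin}. Put $M=\sqrt{8\log p}$ and $\bar Z_i=Z_i\mathbf{1}\{|Z_i|\le M\}$, so that $\bar\bZ=\bZ$ except with probability $2p^{-3}$. Let $\bm\omega$ be the unit vector in the direction of $(\bB^+)^T\bv$, or zero if that vector vanishes. By Lemma~\ref{lem:sphere}(i), outside these two events and one of probability $2(QT+1)e^{-h}$, every vector of stage $t$ satisfies
\begin{equation}\label{eq:reduce}
 |\ip{\bv}{\bz_t}|\le\frac{2}{\sqrt p}\,|\ip{\bm\omega}{\bar\bZ}|+2\sqrt{\frac hp}.
\end{equation}

Let $B$ be the event that $|\ip{\bm\omega}{\bar\bZ}|>3\sqrt{n\Lambda(\rho_t)+h}$ for some vector of stage $t$. Outside $B$, \eqref{eq:reduce} implies~\eqref{eq:corr}. Let $\bbP$ be the law of $(\Xi,\bB,\bZ,\by)$. Let $\bbP_0$ be the law obtained when $\bB$ is replaced by an independent copy, with $\by$ still given by~\eqref{eq:ySZ}. By Lemma~\ref{lem:info}, $D(\bbP\|\bbP_0)\le2n^2/p$.

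Under $\bbP_0$ and given $(\Xi,\bB,\by)$, the $\bar Z_i$ are independent, with means $\bar\psi_i=\bbE[\bar Z_i\mid y_i,S_i]$. Hoeffding's inequality gives, for each vector of stage $t$,
\begin{equation}
 \bbP_0\big(|\ip{\bm\omega}{\bar\bZ-\bar{\bm\psi}}|>\sqrt h\big)\le2e^{-h/(2M^2)}.
\end{equation}
The $\bar\psi_i$ are i.i.d., are bounded by $M$, and satisfy
\[
 \bbE\bar\psi_i^2\le2\Lambda(\rho_t)+2\bbE(Z_i-\bar Z_i)^2\le2\Lambda(\rho_t)+6p^{-2}.
\]
Since $e^x\le1+2x$ on $[0,1]$, it follows that $\bbE\exp(\|\bar{\bm\psi}\|^2/M^2)\le\exp((4n\Lambda(\rho_t)+1)/M^2)$. Hence $\|\bar{\bm\psi}\|^2\le4(n\Lambda(\rho_t)+h)$ except with probability $e^{-h/M^2}$. Put $s=h/(8M^2)$. By~\eqref{eq:cond2},
\[
 \bbP_0(B)\le(2QT+3)e^{-4s}\le e^{-2s}.
\]
Lemma~\ref{lem:change} now gives
\begin{equation}
 \bbP(B)\le\frac{2n^2/p+e^{-s}}{s}\le\frac{Cn^2\log p}{pH}+e^{-s}.
\end{equation}
By~\eqref{eq:cond1} and~\eqref{eq:cond2}, the exceptional probabilities sum to at most $\frac{1}{100(T+1)}$. This proves the claim.

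{\bf Step 4: No hidden leaf beats all visible leaves.} Let $t<m$ and $t<j\le m+1$. The observations depend on $\be_{t+1},\ldots,\be_{m+1}$ only through $\bz_t$. Hence, given $\calF_t$ and $\bz_t$, the law of these vectors is invariant under the rotations of $E_t$ that fix $\bz_t$. In particular, $\be_j-(\gamma_j/\rho_t)\bz_t$ is rotation-invariant in $E_t\cap\bz_t^\perp$. By Lemma~\ref{lem:sphere}(i), a vector $\bv$ of stage $t$ satisfies
\begin{equation}\label{eq:ej}
 |\ip{\bv}{\be_j}|\le\frac{\gamma_j}{\rho_t}|\ip{\bv}{\bz_t}|+2\sqrt{\frac hp}\,\|\Pi_t\bv\|
\end{equation}
except with probability $2e^{-h}$. For $t+2\le j\le m$, the set $\calW_j$ is independent of $\bv$ given the frame. By Lemma~\ref{lem:cloud}(ii),
\begin{equation}\label{eq:deep}
 \max_{\bw\in\calW_j}\ip{\bv}{\bw}\le7\sqrt{b/p}\;\|\Pi_t\bv\|
\end{equation}
except with probability $e^{-b}$.

By~\eqref{eq:cond1} and a union bound, the following event has probability at least $0.95$: all of the inequalities~\eqref{eq:corr}, \eqref{eq:ej} and~\eqref{eq:deep} hold, and Lemma~\ref{lem:cloud}(i) holds for every $\calW_t$. We work on this event. Let $\bv$ be a query of stage $t$. If $\Pi_t\bv=\mathbf{0}$, all leaves of level at least $t$ have the same inner product with $\bv$, and there is nothing to prove. Otherwise, scale $\bv$ so that $\|\Pi_t\bv\|=1$.

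\begin{itemize}
 \item {\em The case $t<m$.} By~\eqref{eq:corr}, \eqref{eq:ej} and~\eqref{eq:cond1}, we have $|\ip{\bv}{\be_{t+1}}|\le1/2$, so $\|\Pi_{t+1}\bv\|\ge1/2$. Thus some visible leaf $\bx$ of level $t+1$ satisfies
 \begin{equation}\label{eq:visible}
  \ip{\bv}{\bx-\bc_{t+1}}\ge\tfrac14\rho_{t+1}\sqrt{b/p}.
 \end{equation}
 For $j\ge t+2$ we have $\gamma_j\le\rho_{t+1}$. So~\eqref{eq:before}, \eqref{eq:corr} and~\eqref{eq:ej} give
 \[
  |\ip{\bv}{\be_j}|\le8\sqrt{2h/p}+2\sqrt{h/p}\le\tfrac1{16}\sqrt{b/p}.
 \]
 Moreover, $\sum_{j\ge t+2}\gamma_j\le2\rho_{t+1}$, and $\rho_j\le\rho_{t+1}/64$ for $t+2\le j\le m$. With~\eqref{eq:deep}, this shows that every hidden leaf $\bx'$ satisfies
 \begin{equation}
  \ip{\bv}{\bx'-\bc_{t+1}}\le\big(\tfrac18+\tfrac7{64}\big)\rho_{t+1}\sqrt{b/p}.
 \end{equation}
 This is smaller than the right-hand side of~\eqref{eq:visible}.

 \item {\em The case $t=m$.} Such a query exists only if $m<T$. The only hidden leaf is $\bx^*=\bc_m+\rho_m\bz_m$. By~\eqref{eq:stall} and~\eqref{eq:corr},
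 \[
  \ip{\bv}{\bz_m}\le8\sqrt{4097h/p}<\tfrac12\sqrt{b/p}.
 \]
 So some leaf of level $m$ beats $\bx^*$. Here $\bv$ may depend on $\calW_m$, which is allowed because Lemma~\ref{lem:cloud}(i) is uniform in $\bv$.
\end{itemize}

{\bf Step 5: Conclusion.} On the event of Step 4, each truncated answer equals $\calP_\calK(\bv)$. By induction on the round, the true run coincides with the truncated run. The output is a vector of stage $m$, so~\eqref{eq:corr} and~\eqref{eq:cond1} give $|\ip{\hat\bx}{\bz_m}|\le\frac12\|\Pi_m\hat\bx\|$. Therefore
\begin{equation}
 \|\hat\bx-\bx^*\|\ge\|\Pi_m\hat\bx-\rho_m\bz_m\|\ge\frac{\sqrt3}{2}\rho_m>\frac{\rho_T}{2}.
\end{equation}
This proves both theorems. \hfill$\square$

{\bf Proof of Remark~\ref{rem:access}.} In the truncated run, answer each evaluation of $G$ by $\be_0$, with zero derivatives. This run is independent of the assignment of leaves to balls. So each evaluation falls in an occupied ball with probability at most $e^{H/4}/e^{H/2}$, and otherwise the answer is correct.

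For posterior samples, let $\pi$ give each leaf of level $t$ a mass proportional to $e^{-tH/2}$. Then $\pi(\{\bx^*\})\ge e^{-(T+1)H}$. In the truncated run, sample from the posterior restricted to the visible leaves, and include the randomness used for this in the seed. By Step 4, some visible leaf is at least as close to $\bv$ as every hidden leaf. The hidden leaves therefore have total posterior mass at most $e^{H/4}e^{-H/2}$. In both cases, the two runs can be coupled with an additional failure probability of at most $QTe^{-H/4}\le0.05$. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:general} (PGD for an Arbitrary Link)}\label{app:upper}

\subsection{Auxiliary Results for Theorem~\ref{thm:upper}}

The image under $G$ of a $(\delta^4/L)$-net of $B_2^k(r)$ is a $\delta^4$-net $\calM\subseteq\calK$ of $\calK$. We can choose it with
\begin{equation}\label{eq:net}
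 |\calM|\le(1+2(Lr)^5)^k\le e^{6H}.
\end{equation}

\begin{lemma}\label{lem:ideal}
 Let $(Y_i,S_i,Z_i)$, for $i\le n'\le n$, be i.i.d.~as in Definition~\ref{def:J}, and put $\psi_i=\psi_\rho(Y_i,S_i)$. If $n\ge C$ and $n'\Lambda(\rho)\ge C\log^2n$, then with probability $1-O(n^{-3})$,
 \begin{equation}\label{eq:ideal}
  \sum_i\psi_iZ_i\ge\tfrac12n'\Lambda(\rho),\qquad\sum_i\psi_i^2\le2n'\Lambda(\rho),\qquad\sum_iS_i^2\le n^2.
 \end{equation}
\end{lemma}
\begin{proof}
 By Jensen's inequality, $\bbE e^{a\psi_i}\le e^{a^2/2}$ for all real $a$. Put $M=4\sqrt{\log n}$, and let $\chi_i$ be the indicator of $\max\{|\psi_i|,|Z_i|,|S_i|\}\le M$. Then $\bbP(\chi_i=0)\le6n^{-8}$. Let $X_i$ be either $\psi_iZ_i\chi_i$ or $\psi_i^2\chi_i$. Since $\bbE[\psi_iZ_i]=\bbE[\psi_i^2]=\Lambda(\rho)$, in both cases
 \[
  |X_i|\le M^2,\qquad\bbE X_i^2\le M^2\Lambda(\rho),\qquad|\bbE X_i-\Lambda(\rho)|\le Cn^{-4}\le\Lambda(\rho)/4.
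 \]
 By Bernstein's inequality, $|\sum_i(X_i-\bbE X_i)|\le n'\Lambda(\rho)/4$ except with probability $2e^{-cn'\Lambda(\rho)/M^2}\le n^{-3}$. If in addition all $\chi_i=1$, then~\eqref{eq:ideal} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Since $\epsilon_t^2J(\epsilon_{t-1})\le1$, rounding at most doubles each batch size. So~\eqref{eq:budget} gives $\sum_tn_t\le n$. We argue by induction on $t$, conditioning on the earlier rounds. Write $\bx=\bx^{(t-1)}$, $\epsilon=\epsilon_{t-1}$ and $\Lambda=\Lambda(\epsilon)$. The induction hypothesis is $\|\bx-\bx^*\|\le\epsilon/2$. For $t=1$, all $\lambda_j$ vanish and the update does not depend on $\bx^{(0)}$, so in the analysis we may take $\bx=\bx^*$. By~\eqref{eq:batch},
\begin{equation}\label{eq:snr}
 \frac{\sqrt{n_t\Lambda}}{\epsilon}\ge\frac{\sqrt{C_0H}}{\epsilon_t},\qquad\text{and in particular}\quad n_t\Lambda\ge C_0H.
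\end{equation}

{\bf Step 1: Each $\bv_j$ is a multiple of $\bx^*$ plus Gaussian noise.} Fix $j$, and put
\[
 U_i=\ba_i^T\bx^*,\qquad V_i=\lambda_j\ba_i^T\bx+s_j\xi_i,\qquad\tilde\ba_i=\ba_i-\frac{\lambda_j}{s_j}\xi_i\bx,\qquad\kappa=\lambda_j\ip{\bx}{\bx^*}.
\]
The variables $U_i$ and $V_i$ are standard normal with correlation $\kappa$. We have $\bbE[\tilde\ba_iV_i]=\mathbf{0}$ and $\bbE[\tilde\ba_iU_i]=\bx^*$. By Gaussian conditioning,
\[
 \tilde\ba_i=\frac{U_i-\kappa V_i}{1-\kappa^2}\,\bx^*+\bq_i,
\]
where $\bq_i$ is centered Gaussian and independent of $(U_i,V_i,y_i)$. Since $s_j^2\ge3\epsilon^2/4$,
\begin{equation}\label{eq:cov}
 \mathrm{Cov}(\bq_i)\preceq\mathrm{Cov}(\tilde\ba_i)\preceq\bI_p+2\epsilon^{-2}\bx\bx^T.
\end{equation}
The weight $\psi_{ij}$ is a function of $(y_i,V_i)$. Therefore, if $j$ is not discarded,
\begin{equation}\label{eq:decomp}
 \bv_j=\beta_j\bx^*+\bg_j,\qquad\beta_j=\frac{\sum_i\psi_{ij}(U_i-\kappa V_i)}{(1-\kappa^2)\big(\sum_i\psi_{ij}^2\big)^{1/2}},
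\end{equation}
where $\bg_j$ has the law of $\bq_i$, conditionally on all the triples $(U_i,V_i,y_i)$.

Let $\bx'$ be a unit vector, and put $e=\|\bx'-\bx^*\|$. Then
\[
 |\ip{\bx}{\bx'-\bx^*}|=|\ip{\bx-\bx^*}{\bx'-\bx^*}-e^2/2|\le(\epsilon e+e^2)/2.
\]
By~\eqref{eq:cov}, $\ip{\bg_j}{\bx'-\bx^*}$ has standard deviation at most $2(e+e^2/\epsilon)$. Take a union bound over $j$ and over $\bx'\in\calM$. With probability $1-O(e^{-H})$, we obtain for all $j$ that $\|\bg_j\|\le C\sqrt{pH}/\epsilon$ and
\begin{equation}\label{eq:noise}
 |\ip{\bg_j}{\bx}|\le\frac{C\sqrt H}{\epsilon},\qquad\ip{\bg_j}{\bx'-\bx^*}\le C\sqrt H\Big(e+\frac{e^2}{\epsilon}+\delta\Big)\quad\text{for all }\bx'\in\calK.
\end{equation}
The passage from $\calM$ to $\calK$ costs $\delta^4\|\bg_j\|\le C\sqrt H\delta$, because $\epsilon\ge\delta$ and $p\le1/\delta$.

{\bf Step 2: One index has a large coefficient.} We have $1-\ip{\bx}{\bx^*}^2\in[0,\epsilon^2/4]$. Choose $j$ such that $j\epsilon^2/(4n)$ is within $\epsilon^2/(4n)$ of this number. With $\kappa_*=\sqrt{1-\epsilon^2}$, the corresponding correlation $\kappa\ge0$ satisfies
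\begin{equation}\label{eq:kappa}
 |\kappa^2-\kappa_*^2|\le\frac{\kappa_*^2\epsilon^2}{3n},\qquad|\kappa-\kappa_*|\le\frac{\epsilon^2}{3n}.
\end{equation}
Given $(U_i,y_i)$, the variable $V_i$ has law $\calN(\kappa U_i,1-\kappa^2)$. In Definition~\ref{def:J} with $\rho=\epsilon$, the law of $S$ given $(U,Y)$ is $\calN(\kappa_*U,\epsilon^2)$. By~\eqref{eq:kappa}, the divergence between the laws of $(U_i,y_i,V_i)$ and $(U,Y,S)$ is $O(n^{-2})$. For the whole batch it is $O(n_t/n^2)$.

Apply Lemma~\ref{lem:ideal} and then Lemma~\ref{lem:change} with $s=1$. Except with probability $O(n^{-3}+n_t/n^2)$, the inequalities~\eqref{eq:ideal} hold with $S_i=V_i$, $Z_i=(U_i-\kappa_*V_i)/\epsilon$ and $\psi_i=\psi_{ij}$. In that case $j$ is not discarded. We have $U_i-\kappa V_i=\epsilon Z_i+(\kappa_*-\kappa)V_i$ and $1-\kappa^2\le2\epsilon^2$. The Cauchy--Schwarz inequality and~\eqref{eq:snr} then give
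\begin{equation}\label{eq:betaj}
 \beta_j\ge\frac{\epsilon\sqrt{n_t\Lambda/8}-\epsilon^2}{2\epsilon^2}\ge\frac{\sqrt{n_t\Lambda}}{8\epsilon}\ge\frac{\sqrt{C_0H}}{8\epsilon_t}.
\end{equation}

{\bf Step 3: Selection and projection.} We have $\ip{\bx}{\bx^*}\ge7/8$ and $\ip{\bv_{\hat\jmath}}{\bx}\ge\ip{\bv_j}{\bx}$. For $C_0$ large, \eqref{eq:decomp}, \eqref{eq:noise} and~\eqref{eq:betaj} yield
\begin{equation}\label{eq:betahat}
 \beta_{\hat\jmath}\ge\beta_j-\frac{C\sqrt H}{\epsilon}\ge\frac{\sqrt{C_0H}}{16\epsilon_t}.
\end{equation}
Let $e=\|\bx^{(t)}-\bx^*\|$. Since $\bx^*\in\calK\subseteq\calS^{p-1}$,
\begin{equation}
 0\le\ip{\bv_{\hat\jmath}}{\bx^{(t)}-\bx^*}\le-\frac{\beta_{\hat\jmath}}{2}e^2+C\sqrt H\Big(e+\frac{e^2}{\epsilon}+\delta\Big).
\end{equation}
Suppose that $e>\epsilon_t/2$. As $\delta\le\epsilon_t\le\epsilon$, the last bracket is at most $7e^2/\epsilon_t$, so $\beta_{\hat\jmath}\le14C\sqrt H/\epsilon_t$. The constant $C$ does not depend on $C_0$, so this contradicts~\eqref{eq:betahat} when $C_0$ is large. Hence $e\le\epsilon_t/2$.

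Since $T\le n$, the failure probabilities sum to $O\big(\sum_t(e^{-H}+n^{-3}+n_t/n^2)\big)=O(1/n)$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:general}}

Theorem~\ref{thm:lower} gives $\rho_T\le2\epsilon<1$. The function $F(\rho)=\sqrt{c_0H/(nJ(\rho))}$ is non-decreasing by Lemma~\ref{lem:mono}. Since $\rho_T<1$, we have $F(1)<1$, and so $\rho_{t+1}=F(\rho_t)$ for all $t$. If $\rho\in[\rho_{t+1},\rho_t]$, then $F(\rho)\le\rho_{t+1}\le\rho$. Thus $F(\rho)\le\rho$ on $[2\epsilon,1]$.

Set $\epsilon_0=1$ and $\epsilon_t=\max\{2\epsilon,F(\epsilon_{t-1})/2\}$, and stop on reaching $2\epsilon$. By induction, $\epsilon_t\le\max\{2\epsilon,\min\{\rho_t,2^{-t}\}\}$. So there are at most $\min\{T,\log_2(1/\epsilon)\}$ steps. Each term of the sum in~\eqref{eq:budget} is at most $4n/(c_0H)$. The resulting number of measurements is at most $p^2$, so~\eqref{eq:cond2} implies the condition on $H$ in Theorem~\ref{thm:upper}. That theorem gives error at most $\epsilon$. \hfill$\square$

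\section{Proofs of Proposition~\ref{prop:lip} and Corollaries~\ref{cor:lip} and~\ref{cor:power} (Examples)}\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:lip}}

Put $\varsigma=(\sigma/\mu)\sqrt{H/n}$ and
\[
 \bd(\bx)=\bx-\bx^*-\frac{1}{\mu n}\bA^T(f(\bA\bx)-\by).
\]
For unit vectors $\bx,\bx'$, the variable $(f(\ba_i^T\bx)-y_i)\,\ba_i^T(\bx'-\bx^*)$ has mean $\mu\ip{\bx-\bx^*}{\bx'-\bx^*}$. Its sub-exponential norm is at most $C(u\|\bx-\bx^*\|+\sigma)\|\bx'-\bx^*\|$. Since $\mu\le u$, we have $n\ge CH$. By Bernstein's inequality~\cite[Proposition~5.16]{vershynin} and~\eqref{eq:net}, with probability $1-O(e^{-H})$,
\begin{equation}\label{eq:lipnet}
 \ip{\bd(\bx)}{\bx'-\bx^*}\le C(\theta\|\bx-\bx^*\|+\varsigma)\|\bx'-\bx^*\|
\end{equation}
for all $\bx,\bx'\in\calM\cup\{\bx^{(0)}\}$.

With the same probability, $\|\bA\|\le C\sqrt p$ and $\|\bm\eta\|\le C\sigma\sqrt n$. As $u/\mu\le\sqrt n$, the map $\bd$ is then $Cp$-Lipschitz, and $\|\bd(\bx^*)\|\le C\sqrt p\,\varsigma$. So~\eqref{eq:lipnet} extends to $\calK\cup\{\bx^{(0)}\}$ with an additive term $Cp(1+\varsigma)\delta^4\le C\delta(\delta+\varsigma)$.

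Let $e_t=\|\bx^{(t)}-\bx^*\|$. The point $\bx^{(t+1)}$ is at least as close to $\bx^*+\bd(\bx^{(t)})$ as $\bx^*$ is. Hence
\[
 e_{t+1}^2\le2\ip{\bd(\bx^{(t)})}{\bx^{(t+1)}-\bx^*}\le C(\theta e_t+\varsigma)e_{t+1}+C\delta(\delta+\varsigma).
\]
This gives $e_{t+1}\le C(\theta e_t+\varsigma+\delta)$. Iterating, with $C\theta\le1/2$ and $e_0\le2$, proves the claim. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:lip}}

The upper bound is Proposition~\ref{prop:lip}. The first term of the lower bound comes from Theorem~\ref{thm:universal}. For the second term, let $\sigma>0$ and $Y=f(U)+\eta$. For bounded measurable $\varphi$, Gaussian integration by parts gives
\[
 \bbE[\varphi(Y,S)Z]=\frac{\rho}{\sigma^2}\,\bbE[\varphi(Y,S)f'(U)\eta]\le\frac{\rho u}{\sigma}\big(\bbE\varphi(Y,S)^2\big)^{1/2}.
\]
Thus $J\le u^2/\sigma^2$, and $\rho_T\ge\min\{1,(\sigma/u)\sqrt{c_0H/n}\}$. Theorem~\ref{thm:lower} completes the proof. \hfill$\square$

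\subsection{Proof of Corollary~\ref{cor:power}}

Let $q=\beta/2$, and let $\alpha=\frac12\sum_{j=0}^{T-1}q^j=(1-q^T)/(2-\beta)$. Recursion~\eqref{eq:rec} gives $\rho_{t+1}\ge(cH/n)^{1/2}\rho_t^q$, so $\rho_T\ge(cH/n)^\alpha$. Since $\alpha\le1/(2-\beta)$, Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, let $a>0$ satisfy $J(\rho)\ge a\rho^{-\beta}$. Define $r_0=1$ and
\[
 r_t^2=\frac{2C_0H}{an}\,2^{T-t+1}\,r_{t-1}^\beta.
\]
Because $\sum_j(j+1)q^j$ converges, $r_T\le C(H/n)^\alpha$. Put $\epsilon_t=\max\{\delta,\min_{s\le t}r_s\}$, and delete the steps at which $\epsilon_t=\epsilon_{t-1}$. At each remaining step, $\epsilon_t\ge r_t$ and $\epsilon_{t-1}\le r_{t-1}$. Hence
\[
 \frac{2C_0H}{\epsilon_t^2J(\epsilon_{t-1})}\le\frac{2C_0H\,r_{t-1}^\beta}{a\,r_t^2}=n\,2^{-(T-t+1)}.
\]
So~\eqref{eq:budget} holds, and Theorem~\ref{thm:upper} gives error at most $\max\{\delta,r_T\}$. If no step remains, then $r_T\ge1$, and the output $\mathbf{0}$ suffices.

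Finally, let $f=\mathrm{sign}$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $W=\sqrt{1-\rho^2}\,S/\rho$. Then $Y=\mathrm{sign}(Z+W)$ and $\psi_\rho(Y,S)=Y\phi(W)/\Phi(YW)$. Therefore
\[
 \Lambda(\rho)=\bbE\left[\frac{\phi(W)^2}{\Phi(W)\Phi(-W)}\right].
\]
The function inside the expectation is positive, continuous, bounded and integrable on $\bbR$. For $\rho\le1/2$, the density of $W$ is at most $C\rho$ everywhere and at least $c\rho$ on $[-1,1]$, so $\Lambda(\rho)\asymp\rho$. For $\rho>1/2$, the variance of $W$ is at most $3$, so $\Lambda(\rho)\asymp1$. Thus $J(\rho)\asymp1/\rho$. The term $\delta$ can be dropped because $\delta\le1/p\le H/n$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{bora} A.~Bora, A.~Jalal, E.~Price, and A.~G. Dimakis, ``Compressed sensing using generative models,'' in \emph{ICML}, 2017.

\bibitem{planvershynin} Y.~Plan and R.~Vershynin, ``The generalized Lasso with non-linear observations,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~3, 2016.

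\bibitem{liuscarlett} Z.~Liu and J.~Scarlett, ``The generalized Lasso with nonlinear observations and generative priors,'' in \emph{NeurIPS}, 2020.

\bibitem{liuhan} Z.~Liu and J.~Han, ``Projected gradient descent algorithms for solving nonlinear inverse problems with generative priors,'' arXiv:2209.10093, 2022.

\bibitem{oneshot} J.~Liu and Z.~Liu, ``Non-iterative recovery from nonlinear observations using generative models,'' in \emph{CVPR}, 2022.

\bibitem{shah} V.~Shah and C.~Hegde, ``Solving linear inverse problems using GAN priors: An algorithm with provable guarantees,'' in \emph{ICASSP}, 2018.

\bibitem{ors} S.~Oymak, B.~Recht, and M.~Soltanolkotabi, ``Sharp time--data tradeoffs for linear inverse problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~6, 2018.

\bibitem{os} S.~Oymak and M.~Soltanolkotabi, ``Fast and reliable parameter estimation from nonlinear observations,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, 2017.

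\bibitem{soltanolkotabi} M.~Soltanolkotabi, ``Learning ReLUs via gradient descent,'' in \emph{NeurIPS}, 2017.

\bibitem{matsumoto} N.~Matsumoto and A.~Mazumdar, ``Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing,'' in \emph{FOCS}, 2022.

\bibitem{chenyuan} J.~Chen and M.~Yuan, ``Optimal quantized compressed sensing via projected gradient descent,'' arXiv:2407.04951, 2024.

\bibitem{abdalla} P.~Abdalla, R.~Balan, and J.~Chen, ``Uniform recovery of structured signals from nonlinear observations: Improved error rates,'' arXiv:2604.20075, 2026.

\bibitem{chenmaleki} J.~Chen and A.~Maleki, ``Instance optimal sparse recovery from nonlinear observations: A unified framework,'' arXiv:2609.02120, 2026.

\bibitem{liulower} Z.~Liu and J.~Scarlett, ``Information-theoretic lower bounds for compressive sensing with generative models,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, no.~1, 2020.

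\bibitem{kamath} A.~Kamath, S.~Karmalkar, and E.~Price, ``On the power of compressed sensing with generative models,'' in \emph{ICML}, 2020.

\bibitem{cmw} M.~Celentano, A.~Montanari, and Y.~Wu, ``The estimation error of general first order methods,'' in \emph{COLT}, 2020.

\bibitem{mw} A.~Montanari and Y.~Wu, ``Statistically optimal first order algorithms: A proof via orthogonalization,'' arXiv:2201.05101, 2022.

\bibitem{rangan} S.~Rangan, ``Generalized approximate message passing for estimation with random linear mixing,'' in \emph{ISIT}, 2011.

\bibitem{barbier} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci.}, vol.~116, no.~12, 2019.

\bibitem{nemirovski} A.~Nemirovski, ``On parallel complexity of nonsmooth convex optimization,'' \emph{J. Complexity}, vol.~10, no.~4, 1994.

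\bibitem{bubeck} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford, ``Complexity of highly parallel non-smooth convex optimization,'' in \emph{NeurIPS}, 2019.

\bibitem{fission} J.~Leiner, B.~Duan, L.~Wasserman, and A.~Ramdas, ``Data fission: Splitting a single data point,'' arXiv:2112.11079, 2021.

\bibitem{kakade} S.~Kakade, A.~T. Kalai, V.~Kanade, and O.~Shamir, ``Efficient learning of generalized linear and single index models with isotonic regression,'' in \emph{NeurIPS}, 2011.

\bibitem{ledoux} M.~Ledoux, \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{gluskin} E.~D. Gluskin, ``Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces,'' \emph{Math. USSR Sbornik}, vol.~64, no.~1, 1989.

\bibitem{vershynin} R.~Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' arXiv:1011.3027, 2010.

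\end{thebibliography}

\end{document}
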